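# Collaborative Linear Bandits with an Unknown Number of Adversarial Agents: The Regret Frontier and the Exact Instance Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who share a $K$-armed, $d$-dimensional linear bandit for $T$ rounds, while a fraction $\alpha<1/2$ of them behave arbitrarily. Mitra, Adibi, Pappas and Hassani obtained per-agent regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$ with an algorithm that is told $\alpha$. Without knowing $\alpha$, we obtain expected per-agent regret
$$\tilde O\Big(\sqrt{dT/M}+\alpha\sqrt T+\min\big\{\alpha\sqrt{dT},\,K\sqrt{T/(dM)}\big\}\Big).$$
This rate is never larger than theirs and can be smaller by a factor $\sqrt d$. More generally, we determine up to logarithmic factors which regret curves, as functions of $\alpha$, a single policy can guarantee. Finally, we find the exact constant in front of $\log T$ on every instance with a unique best arm, for every number of adversaries up to a given tolerance. One algorithm attains these constants together with the worst-case bounds.

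## 1 Introduction

Learners who face the same unknown environment can divide the work of exploring it. In a linear bandit with $K$ arms in $\mathbb R^d$, a lone learner pays regret $\tilde O(\sqrt{dT})$, whereas each of $M$ cooperating learners pays $\tilde O(\sqrt{dT/M})$. The saving rests on trusting the reports of others, and some of those reports may be fabricated.

Mitra, Adibi, Pappas and Hassani [1] showed that much of the saving survives. If a fraction $\alpha$ of the agents is adversarial, their algorithm `RCLB` gives every good agent regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$. They also proved a lower bound of $\Omega(\alpha\sqrt T)$ for policies in which all agents play the same arm. They asked whether the factor $\sqrt d$ belongs in the corruption term, and how much harm the adversaries can do on a given instance.

`RCLB` uses $\alpha$ to set its confidence widths, but an operator seldom knows this number. A high guess gives up the benefit of collaboration, and a low guess voids the guarantee. This leads to the questions we study.

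*Can regret scale with the number of adversaries actually present? What is the best such scaling, in the worst case and on each instance?*

### 1.1 Our Contributions

- **An Adaptive Algorithm.** Our algorithm `ACE` is not told $\alpha$. It takes a budget $U$ for average regret and a budget $H$ for individual regret, and achieves the curve $\Psi_{U,H}(\alpha)$ of Eq. (1) for all $\alpha$ at once (Theorem 1). The rate in Theorem 1 of [1] follows from one choice of budgets.

- **The Regret Frontier.** Up to logarithmic factors, no policy improves on this family of curves (Theorem 2). This settles when the factor $\sqrt d$ is necessary, and it gives the price of not knowing $\alpha$.

- **Exact Instance-Specific Regret.** For policies that must tolerate $f$ adversaries when $b\le f$ are present, we identify the optimal coefficient of $\log T$ and attain it without knowing $b$ (Theorem 3).

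| Setting | Regret per good agent | Optimality |
|---|---|---|
| Known $\alpha$ [1] | $(\alpha+1/\sqrt M)\sqrt{dT}$ | Gap of up to $\sqrt d$ |
| Known $\alpha$, Corollary 1(b) | $\min\{(\alpha+1/\sqrt M)\sqrt{dT},\ \alpha\sqrt T+\sqrt{KT/M}\}$ | Minimax |
| Unknown $\alpha$, Theorem 1 | $\Psi_{U,H}(\alpha)$ | Entire frontier |
| Fixed instance, Theorem 3 | $(c_b(\theta)+o(1))\log T$ | Exact constant |

*Table 1. The first three rows omit logarithmic factors.*

### 1.2 Related Work

- **Bandits with Adversarial Agents.** The closest work is [1], whose median of local least-squares predictions we reuse. Kwon et al. [2] assign users to arms at random in order to find a near-optimal arm of an unstructured bandit, and our second estimator follows their idea. Jadbabaie et al. [3] obtain regret of order $T^{3/4}$ without knowing $\alpha$, in a model with random action sets. The logarithmic bounds of [4, 5] concern unstructured bandits on networks and do not determine the constant. Our fallback routine uses the recommend-and-verify principle of [6, 7].

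- **Unknown Corruption and Misspecification.** For one learner, randomization permits adaptation to an unknown corruption budget [8], but adaptation has a cost if the attacker sees the current action [9]. Elimination under an unknown bias is analyzed in [10]. Our lower bound combines the nearly orthogonal arms of [10, 11] with a sequential version of the contamination argument in [1, 2, 12].

- **Instance Optimality and Robust Testing.** Without adversaries, the optimal constant is due to Graves and Lai [13] and, for linear bandits, to Lattimore and Szepesvári [14]. We borrow the warm-up, allocation and recovery structure of [14]. The effective sample sizes $M-f$ and $M-2f$ are familiar from sequential detection with Byzantine sensors [15, 16]. In our problem the learner also chooses its experiments, and the adversaries choose among a continuum of alternatives.

**Notation.** $C$ and $c$ denote positive universal constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(KT/\delta)$.

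## 2 Problem Formulation

We use the model of [1]. There are $M\ge2$ agents, a server, and a set $\mathcal A$ of $K$ vectors of norm at most one that spans $\mathbb R^d$, where $d\ge2$. The horizon satisfies $T\ge Md$. Pulling arm $a$ returns $\mu_a=\langle\theta,a\rangle$ plus independent $\mathcal N(0,1)$ noise, where $\|\theta\|\le1$.

An unknown set $\mathcal B$ of at most $\alpha M$ agents is adversarial, with $\alpha<1/2$. The other agents form the good set $\mathcal G$. Adversaries know $\theta$, the policy, and everything that has happened so far, including the server's random choices. They may coordinate and send arbitrary messages. Missing or malformed messages are replaced by defaults. The set $\mathcal B$ is fixed before play begins, and our randomized algorithm relies on this.

Let $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, and define
$$\mathrm{Reg}_i=\sum_{t=1}^T\Delta_{a_{i,t}},\qquad \overline{\mathrm{Reg}}=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\mathrm{Reg}_i .$$
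The group regret of [1] equals $|\mathcal G|\,\mathbb E\,\overline{\mathrm{Reg}}$. The *profile* $\mathcal R(\alpha)$ of a policy is the supremum of $\mathbb E\,\overline{\mathrm{Reg}}$ over $\theta$, over $|\mathcal B|\le\alpha M$, and over attacks. It is nondecreasing in $\alpha$.

## 3 Adaptive Committee Elimination Algorithm for Linear Stochastic Bandits

If every agent pulls an arm $h$ times, the adversaries can shift its estimated mean by about $\alpha/\sqrt h$, however many agents take part. It is therefore better to have a few agents explore at length than to have all of them explore briefly. `ACE` draws small random committees to explore, while the remaining agents play an *incumbent* arm.

Let $\Lambda=\log(8KT/\delta)$, $q=\lceil10^4\Lambda\rceil$, $J=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j}$.

**Checked Medians.** Suppose honest reports have a known standard deviation $\sigma$. The server takes the median of the reports, and raises an *alarm* if fewer than two thirds of them lie within $4\sigma$ of it. Alarms are needed because a committee may have a dishonest majority when $\alpha$ is close to $1/2$.

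**The Estimator.** For a set $S$ of arms and integers $h\ge2d$ and $q\le m\le M$, the routine `Estimate`$(S,h,m)$ draws a uniformly random committee of $m$ agents. Each member makes at most $2h$ pulls, as follows.

1. Each member plays the $h$-point design of Lemma 2 on $S$ and reports its least-squares estimate of each $\mu_a$, $a\in S$. Let $x_a$ be the checked median.
2. Let $G=\min\{K,\lfloor m/q\rfloor\}$. The server draws $G$ disjoint random groups of size $\lfloor m/G\rfloor$ from the committee. It divides $S$ among them by a fixed rule, with at most $\lceil K/G\rceil$ arms per group. Each member pulls each arm of its group $u=\lfloor h/\lceil K/G\rceil\rfloor$ times and reports the averages. Let $y_a$ be the checked median, or $0$ if $u=0$.
3. The output $\hat\mu_a$ is the projection of $x_a$ onto $[y_a-\omega,y_a+\omega]$, where $\omega=120\sqrt{Kq/(mh)}$.

The estimate $x_a$ has less noise, while $y_a$ is harder to bias. Step 3 combines them without reference to $\alpha$.

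> **Algorithm 1: Adaptive Committee Elimination (`ACE`)**
>
> **Input:** $\mathcal A$, $T$, $\delta$, and budgets $U\le H$.
>
> 1. Replace $H$ by $\min\{H,MU\}$ and choose any incumbent. If $M<q$, every agent instead runs `Solo`$(\mathcal A,T)$ from Lemma 4.
> 2. In epoch $\ell=1,2,\dots$, set $n=2^\ell d$ and $S_1=\mathcal A$. For $j=1,\dots,J$, run the following stage of $2n$ rounds.
>    - Set $h=\min\{n,\lceil H/\epsilon_j\rceil\}$ and $m=\min\{M,\max\{q,\lceil MU/(h\epsilon_j)\rceil\}\}$.
>    - Run `Estimate`$(S_j,h,m)$. All other pulls go to the incumbent.
>    - If an alarm is raised, switch permanently to `Gossip` from Lemma 5.
>    - Set $S_{j+1}=\{a\in S_j:\hat\mu_a\ge\max_{a'\in S_j}\hat\mu_{a'}-\epsilon_j\}$.
> 3. At the end of each epoch, make any arm of $S_{J+1}$ the incumbent.

### 3.1 Analysis of `ACE`

For $\sqrt{dT/M}\le U\le H\le\infty$, with $U$ finite, define
$$\phi_k(\alpha)=\alpha\sqrt{kT}+\frac{\alpha^2kT}{H},\qquad
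\Psi_{U,H}(\alpha)=U+\phi_1(\alpha)+\min\Big\{\phi_d(\alpha),\frac{KT}{MU}\Big\}.\tag{1}$$

**Theorem 1 (Performance of `ACE`).** *Fix such budgets and $\delta\in(0,1)$. For every $\alpha<1/2$ and every attack by at most $\alpha M$ agents, with probability at least $1-\delta$,*
$$\overline{\mathrm{Reg}}\le C\Lambda^3\,\Psi_{U,H}(\alpha),\qquad \max_{i\in\mathcal G}\mathrm{Reg}_i\le C\Lambda^3\big(H+\Psi_{U,H}(\alpha)\big).$$
*Moreover, $\mathbb E\,\mathrm{Reg}_i\le C\Lambda^3\Psi_{U,H}(\alpha)+2\delta T$ for each good agent $i$.*

Write $\Psi^*(\alpha)=\min\{(\alpha+1/\sqrt M)\sqrt{dT},\ \alpha\sqrt T+\sqrt{KT/M}\}$.

**Corollary 1.**

*(a) With $U=\sqrt{dT/M}$, $H=\sqrt{dT}$ and $\delta=1/T$, each good agent has, for every $\alpha<1/2$, expected regret*
$$\tilde O\Big(\sqrt{dT/M}+\alpha\sqrt T+\min\big\{\alpha\sqrt{dT},\,K\sqrt{T/(dM)}\big\}\Big).$$

*(b) If $\alpha$ is known, then $U=H=\Psi^*(\alpha)$ gives all good agents regret $\tilde O(\Psi^*(\alpha))$ with probability at least $1-\delta$.*

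**Main Takeaways.** Part (a) removes the knowledge of $\alpha$ and improves the rate at the same time. For example, if $K=O(d)$, $M\ge d$ and $\alpha$ is constant, it gives $\tilde O(\sqrt T)$ where [1] gives $\tilde O(\sqrt{dT})$. With high probability, no good agent does worse than the single-agent rate $\tilde O(\sqrt{dT})$. Part (b) has the same form as Theorem 1 of [1], with a rate that is at least as good. Our logarithmic factors are larger than those of [1], and we have not optimized them.

**Proof Outline of Theorem 1.** The main step is the following guarantee.

**Lemma 1 (Accuracy of `Estimate`).** *Given the past, with probability at least $1-8Ke^{-2\Lambda}$, either an alarm is raised and $\alpha>1/8$, or no alarm is raised and every $a\in S$ satisfies*
$$|\hat\mu_a-\mu_a|\le C\left(\frac\alpha{\sqrt h}+\sqrt{\frac{dq}{mh}}+\min\Big\{\alpha\sqrt{\frac dh},\sqrt{\frac{Kq}{mh}}\Big\}\right).$$

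Our choice of $h$ and $m$ turns this into an error of $\epsilon_j/4+\eta(n)$, where $T\eta(T)=\tilde O(\Psi_{U,H}(\alpha))$. The best arm may be eliminated, but each stage loses at most $2\eta(n)$, and the next epoch restores all arms. Appendix A contains the proof.

## 4 A Matching Lower Bound and the Limits of Adaptation

We now consider arbitrary policies. They may randomize, communicate in every round, and assign different arms to different agents.

**Theorem 2 (Fundamental Trade-off).** *For all $2\le d\le K$, $M\ge2$ and $T\ge Md$, there is a set of $K$ arms in $\mathbb R^d$ on which every policy satisfies the following.*

*(a) $\mathcal R(0)\ge c\sqrt{dT/M}$.*

*(b) Let $U=\max\{\mathcal R(0),\sqrt{dT/M}\}$. Let $H\in[U,\infty]$ be such that, without adversaries, $\mathbb P(\max_i\mathrm{Reg}_i>H)\le1/10$ for every $\theta$. Then*
$$\mathcal R(\alpha)\ge\frac{c\,\Psi_{U,H}(\alpha)}{\log^2(20Md)}\qquad\text{for all }\alpha<1/2 .$$

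**Corollary 2 (Price of Adaptation).** *On this action set, the minimax regret for known $\alpha$ is $\tilde\Theta(\Psi^*(\alpha))$, and*
$$\inf_{\text{policies}}\ \sup_{\alpha<1/2}\frac{\mathcal R(\alpha)}{\Psi^*(\alpha)}=\tilde\Theta\Big(1+\min\big\{(K/d)^{1/4},\ \sqrt{Md/K},\ \sqrt d\big\}\Big).$$

**Main Takeaways.** Whatever profile a policy has on this action set, some choice of budgets lets `ACE` match it at every $\alpha$, up to logarithmic factors. We note three consequences.

- The term $\alpha\sqrt{dT}$ of [1] is necessary when $K\ge\alpha^2Md$. It can be improved when $K\ll\alpha^2Md$ and $d$ is large.
- The rate of [1] is attainable without knowing $\alpha$, but the minimax rate in general is not. For $K=M=d^3$, ignorance of $\alpha$ costs a factor $\tilde\Theta(\sqrt d)$.
- Adaptation requires an uneven division of labor. Suppose that, without adversaries, the expected regret is $\tilde O(\sqrt{dT/M})$ and all agents stay within this bound with probability $0.9$. If $K\ge Md$, then $\mathcal R(\alpha)=\tilde\Omega(\alpha^2\sqrt{MdT})$. So the expectation in Corollary 1(a) cannot be replaced by a high-probability bound for all agents at once.

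**Proof Idea for Theorem 2.** A policy with budget $U$ rarely pulls some arm $v$. Making $v$ optimal changes the other means only slightly if the arms are nearly orthogonal. The horizon and the budget $H$ limit how much evidence of these changes any one agent collects, and we show that the adversaries can cancel that much evidence online. See Appendix B.

## 5 Extension to Instance-Specific Guarantees

In this section, $\mathcal A$ and $M$ are fixed and $T\to\infty$. As in [14], $\theta$ ranges over $\mathbb R^d$. Policies may depend on $T$. Fix an integer tolerance $f<M/2$ and put $g=M-f$.

Let $R_T(\theta,b)$ be the supremum of $\mathbb E\,\overline{\mathrm{Reg}}$ over attacks by at most $b$ agents. A policy is *$f$-consistent* if $R_T(\theta,f)=o(T^p)$ for all $\theta$ and all $p>0$.

Identify a parameter $\lambda$ with its vector of means $(\langle\lambda,a\rangle)_{a\in\mathcal A}$, so that $\theta$ corresponds to $\mu$. For $w\in[0,\infty)^{\mathcal A}$, let $\|x\|_w^2=\frac12\sum_aw_ax_a^2$. Let $\mathrm{Alt}(a)$ be the closed set of parameters for which $a$ is not the unique best arm. If $\theta$ has a unique best arm $a_*$ and $b\le f$, define
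$$c_b(\theta)=\sup_{\lambda_0\in\mathrm{Alt}(a_*)}\ \inf_{w}\ \sum_aw_a\Delta_a,$$
where the infimum is subject to
$$\|\mu-\lambda\|_w^2\ge\frac1{g}\ \ \text{for all }\lambda\in\mathrm{Alt}(a_*),\qquad \|\mu-\lambda_0\|_w^2\ge\frac1{g-b}.\tag{2}$$

**Theorem 3 (Exact Instance-Specific Regret).** *Let $\theta$ have a unique best arm, and let $0\le b\le f$.*

*(a) Every $f$-consistent policy satisfies $\liminf_TR_T(\theta,b)/\log T\ge c_b(\theta)$.*

*(b) `Audited-ACE` (Algorithm 2 in Appendix C) knows $f$ but not $b$. It is $f$-consistent and satisfies $\lim_TR_T(\theta,b)/\log T=c_b(\theta)$.*

*In addition, whenever $\|\theta\|\le1$, $T\ge Md$ and $|\mathcal B|\le f$, `Audited-ACE` obeys the bounds of Theorem 1 with failure probability $\delta+2/T$.*

**Main Takeaways.** This answers the instance-specific question of [1]. An asymptotically worst attack is for all adversaries to imitate good agents in one false world $\lambda_0$. When $\mathcal A$ is the standard basis and $\Delta_{\min}$ is the smallest positive gap,
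$$c_b(\theta)=\frac1{M-f}\sum_{a\ne a_*}\frac2{\Delta_a}+\Big(\frac1{M-f-b}-\frac1{M-f}\Big)\frac2{\Delta_{\min}}.\tag{3}$$
Preparing for $f$ adversaries thus costs the samples of $f$ agents on every arm. The $b$ adversaries who are present cost $b$ further agents on only one arm.

**Proof Idea for Theorem 3.** An agent whose reports deviate is *audited*: it must report many pulls of every arm. Good agents are almost never audited, so this is nearly free. An audit ties an adversary to a single alternative, and by convexity the adversaries gain nothing from choosing different ones. See Appendix C.

## 6 Conclusion and Future Work

We determined how the regret of collaborative linear bandits can depend on an unknown number of adversaries. The answer is tight up to logarithmic factors in the worst case, and exact to first order on each instance. Three questions remain: the sharp logarithmic factors, a version of Theorem 3 in which $M$ grows with $T$, and the frontier when agents can be corrupted during play.

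## A Analysis of `ACE`: Proof of Theorem 1

Since $T\ge Md$, we have $H\ge U\ge d$. We begin with a known exchange argument from optimal design; see [17].

**Lemma 2 (Design).** *Suppose $S$ spans a space of dimension at most $k$, and $h\ge2k$. There are $z_1,\dots,z_h\in S$ such that, after one pull of each, the least-squares estimate of every $\mu_a$, $a\in S$, is Gaussian and unbiased with variance at most $2k/h$.*

*Proof.* Work in the span of $S$, of dimension $r\le k$. Choose the $z_i$ to maximize the determinant of $V=\sum_iz_iz_i'$. The variance for arm $a$ is $v=a'V^{-1}a$. Replacing $z_i$ by $a$ multiplies the determinant by
$$(1+v)(1-z_i'V^{-1}z_i)+(a'V^{-1}z_i)^2\le1 .$$
Summing over $i$ gives $(1+v)(h-r)+v\le h$. Hence $v\le r/(h-r+1)\le2k/h$. ∎

**Lemma 3 (Checked Median).** *Draw $s\ge q$ agents uniformly without replacement, and let the good ones report independent $\mathcal N(\xi,\sigma^2)$ values. With probability at least $1-4e^{-2\Lambda}$, both of the following hold:*

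*(i) if $\alpha\le1/8$, there is no alarm;*

*(ii) if there is no alarm, the median is within $(56\alpha+\sqrt{q/s})\sigma$ of $\xi$.*

*Proof.* Put $r=\sqrt{q/s}/100$, so that $\sqrt{\Lambda/s}\le r\le0.01$, and put $z=4\alpha+8r$. Consider the three intervals
$$I_0=[\xi-3\sigma,\xi+3\sigma],\qquad(-\infty,\xi+z\sigma],\qquad[\xi-z\sigma,\infty).$$
Apply Hoeffding's inequality once to the number of good agents drawn, and once to their reports for each interval. With the stated probability, each interval $I$ contains at least a fraction $(1-\alpha)P(I)-2r$ of all reports, where $P=\mathcal N(\xi,\sigma^2)$. Note that $P(I_0)\ge0.99$.

Suppose $\alpha\le1/8$. Then $z<1$, so each half-line has $P(I)\ge1/2+z/3$. Its share of the reports is at least $1/2-\alpha/2+7z/24-2r>1/2$. Thus the median is within $z\sigma$ of $\xi$. More than two thirds of the reports lie in $I_0$, hence within $4\sigma$ of the median, so there is no alarm.

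Suppose $1/8<\alpha<1/2$. More than a third of the reports lie in $I_0$. If there is no alarm, one of them is also within $4\sigma$ of the median. The error is then at most $7\sigma\le56\alpha\sigma$. ∎

**Proof of Lemma 1.** The committee and each group are uniformly random sets of at least $q$ agents. Assume the conclusion of Lemma 3 for all of the at most $2K$ medians. An alarm then implies $\alpha>1/8$, so suppose there is none. By Lemma 2,
$$|x_a-\mu_a|\le\big(56\alpha+\sqrt{q/m}\big)\sqrt{2d/h}.\tag{4}$$
We claim that
$$|y_a-\mu_a|\le56\alpha/\sqrt h+\omega.\tag{5}$$
Let $s=\lfloor m/G\rfloor$. If $u\ge1$, then $su\ge\frac m{2G}\cdot\frac{hG}{4K}=\frac{mh}{8K}$, and the error of $y_a$ is at most $(56\alpha+\sqrt{q/s})/\sqrt u$. There are three cases.

- If $G=K$, then $u=h$ and (5) follows.
- If $G<K$ and $u\ge1$, then $G>m/(2q)$ and $s<2q$. Hence $56\alpha\le40\sqrt{q/s}$, and the error is at most $41\sqrt{q/(su)}\le\omega$.
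- If $u=0$, then $G<K$ and $h<2K/G\le4Kq/m$. Hence $\omega\ge1\ge|\mu_a|$.

Let $\Pi$ be the projection in Step 3. By (5), $|\Pi(\mu_a)-\mu_a|\le56\alpha/\sqrt h$. Also $|\Pi(x_a)-\Pi(\mu_a)|\le\min\{|x_a-\mu_a|,2\omega\}$. Adding these bounds and using (4) proves the lemma. ∎

We next describe the two auxiliary routines. The first is standard phased elimination.

**Lemma 4 (`Solo`).** *Let $S$ span a space of dimension at most $k$, and put $\zeta_n=C\sqrt{k\Lambda/n}$. There is an $n$-round single-agent routine `Solo`$(S,n)$ such that, with probability at least $1-2Kne^{-3\Lambda}$, its regret against the best arm of $S$ is at most $n\zeta_n$, and it returns an arm within $\zeta_n$ of that arm.*

*Proof.* In phase $j$, play the design of size $h_j=\lceil48k\Lambda4^j\rceil$ on the surviving arms. Keep the arms whose estimates are within $\epsilon_j$ of the largest. At the end, return any survivor.

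Each estimate is accurate to $\epsilon_j/2$ except with probability $2e^{-3\Lambda}$. If all are accurate, the best arm survives, and the arms present in phase $j$ are within $4\epsilon_j$ of it. Let $j_*$ be the first phase not completed. Then $n<\sum_{j\le j_*}h_j$, so $\epsilon_{j_*}=O(\sqrt{k\Lambda/n})$. The completed phases have $h_j\le n$, so they cost $\sum_{j<j_*}4\epsilon_jh_j=O(\sqrt{k\Lambda n})$. ∎

In `Gossip`, each agent keeps a *champion* arm, initially arbitrary. Epoch $\ell$ consists of $D=\lceil\log_2M\rceil+2$ blocks of $n=2^\ell$ rounds. In each block, the agent forms a set $S$ containing:

- its own champion;
- the champions announced, through the server, by $q$ agents that it polls independently and uniformly;
- $\lceil qK/M\rceil$ independent uniformly random arms.

It then runs `Solo`$(S,n)$ and adopts the output as its champion.

**Lemma 5 (`Gossip`).** *With probability at least $1-\delta/2$, every good agent has regret at most $C\Lambda^3\sqrt{T\min\{d,1+K/M\}}$ over $T$ rounds of `Gossip`.*

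*Proof.* Use Lemma 4 with $k=\min\{d,1+q+\lceil qK/M\rceil\}$. All calls by good agents succeed except with probability $\delta/4$.

Fix an epoch. Call a good agent *reached* after block 1 if it sampled an optimal arm. Call it reached after block $r+1$ if it, or a good agent it polled, was reached after block $r$. By induction, an agent reached after block $r$ has a champion with gap at most $r\zeta_n$.

Some agent is reached after block 1 except with probability $e^{-q/2}$. If $s\ge1$ agents are reached, each good agent independently polls one of them with probability at least $\frac12\min\{1,qs/M\}$. The expected number who do so is at least $\frac14\min\{M,qs\}\ge q/4$. By Chernoff's bound, at least $\min\{M/8,2s\}$ do so, except with probability $e^{-q/32}$.

Hence at least $M/8$ agents are reached after $D-1$ blocks. All good agents are reached after the last block, except with probability $Me^{-q/8}$. Summed over all blocks, these failure probabilities are below $\delta/4$.

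Throughout the following epoch, every good champion therefore has gap at most $2D\zeta_n$. That epoch costs each good agent at most $2nD\cdot3D\zeta_n$. The first epoch costs at most $4D$. Summing the geometric series gives $O(D^2\sqrt{k\Lambda T})$, which is the stated bound. ∎

**Proof of Theorem 1.** Replacing $H$ by $\min\{H,MU\}$ increases $\Psi=\Psi_{U,H}(\alpha)$ by at most $2\alpha^2dT/(MU)\le U$. We may therefore assume $H\le MU$. If $M<q$, Lemma 4 gives every good agent regret $C\sqrt{dT\Lambda}\le C\Lambda U$ with probability at least $1-\delta$. Assume from now on that $M\ge q$.

At most $T$ stages are completed. So with probability at least $1-\delta$, Lemma 1 holds in all of them, and Lemma 5 holds if `Gossip` is started. We work on this event.

*Regret after an alarm.* An alarm implies $\alpha>1/8$. Since $U+KT/(MU)\ge2\sqrt{KT/M}$, we then have $\Psi\ge\frac18\sqrt{T\min\{d,1+K/M\}}$. Thus `Gossip` costs each good agent at most $C\Lambda^3\Psi$. It remains to bound the regret up to the first alarm.

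*Estimation error.* In stage $j$ of an epoch with parameter $n$,
$$\frac1h\le\frac1n+\frac{\epsilon_j}H,\qquad\frac1{mh}\le\frac1{Mn}+\frac{\epsilon_j}{MU}.$$
For the second inequality, either $mh\ge MU/\epsilon_j$, or $m=M$ and we use the first inequality with $H\ge U$. Define
$$E_k(n)=\alpha\sqrt{k/n}+\frac{\alpha^2k}H,\qquad F_k(n)=\sqrt{\frac k{Mn}}+\frac k{MU}.$$
With $C$ as in Lemma 1, the AM–GM inequality gives a constant $C'$ such that
$$C\alpha\sqrt{k/h}\le\epsilon_j/12+C'E_k(n),\qquad C\sqrt{kq/(mh)}\le\epsilon_j/12+C'qF_k(n).$$
All errors in this stage are therefore at most $\epsilon_j/4+\eta(n)$, where
$$\eta(n)=C'q\big(E_1(n)+F_d(n)+\min\{E_d(n),F_K(n)\}\big).$$
The function $\eta(n)$ is nonincreasing, and $\sqrt n\,\eta(n)$ is nondecreasing. Moreover, $TE_k(T)=\phi_k(\alpha)$, $TF_d(T)\le2U$ and $TF_K(T)\le U+2KT/(MU)$. Hence $T\eta(T)\le Cq\Psi$.

*Quality of the surviving arms.* If the best arm of $S_j$ is discarded, the empirical leader beats it by more than $\epsilon_j$ in estimated mean. The leader's true mean is then smaller by at most $2\eta(n)$. So the best arm of $S_j$ has gap at most $2(j-1)\eta(n)$. Every arm of $S_{j+1}$ is within $3\epsilon_j/2+2\eta(n)$ of that arm. Since also $\Delta_a\le2=4\epsilon_1$ for all arms, we obtain
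$$\Delta_a\le4\epsilon_j+2J\eta(n)\qquad\text{for }a\in S_j,\ 1\le j\le J+1.$$
In particular, the next incumbent has gap at most $2/T+2J\eta(n)$.

*Summation.* Every epoch that starts has $n_\ell=2^\ell d\le T$, so there are at most $J$ epochs. The first costs each agent at most $8Jd$. In epoch $\ell\ge2$, a pull costs at most $2/T+2J\eta(n_{\ell-1})$, plus $4\epsilon_j$ if it is a committee pull in stage $j$. Using $n\eta(n)\le\sqrt{n/T}\cdot T\eta(T)$,
$$\mathrm{Reg}_i\le8Jd+2+32J^2T\eta(T)+8\sum_{\ell,j}\mathbf 1\{i\text{ is in committee }(\ell,j)\}\,h_{\ell,j}\epsilon_j .$$
The first three terms total at most $C\Lambda^3\Psi$. The sum has at most $J^2$ terms, and in each stage
$$h\epsilon_j\le2H,\qquad mh\epsilon_j\le\max\{2qH,\ MU+2H\}\le3qMU.$$
The first inequality gives the bound on $\max_i\mathrm{Reg}_i$. The second gives the bound on $\overline{\mathrm{Reg}}$, since $|\mathcal G|\ge M/2$. It also gives the bound on $\mathbb E\,\mathrm{Reg}_i$, because $h$ and $m$ are deterministic, agent $i$ joins a committee with probability $m/M$, and regret never exceeds $2T$. ∎

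**Proof of Corollary 1.** In (a), $\phi_k(\alpha)\le2\alpha\sqrt{kT}$ for $k\le d$, and $KT/(MU)=K\sqrt{T/(dM)}$. In (b), $H\ge\alpha\sqrt T$ gives $\phi_1\le2U$. If the first term attains the minimum in $\Psi^*$, then $\phi_d\le2U$. Otherwise $KT/(MU)\le U$. ∎

## B Lower Bound Analysis: Proof of Theorem 2

All adversaries in this appendix run the prescribed policy on fabricated rewards. A *run* records the actions and rewards of all agents, fabricated ones included. For any function $\nu:\mathcal A\to\mathbb R$, linear or not, let $\mathbb P_\nu$ be the law of the run when every pull of $a$ returns a fresh $\mathcal N(\nu_a,1)$ value.

We use the chain rule
$$\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu'})=\tfrac12\,\mathbb E_\nu\sum_{i,t}(\nu_{a_{i,t}}-\nu'_{a_{i,t}})^2$$
and the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

**Lemma 6 (Online Hiding).** *Let $\mu$ be the true means, let $\nu$ be arbitrary, and let $p\in(0,1)$. Let $E$ be an event on which $\sum_t(\mu_{a_{i,t}}-\nu_{a_{i,t}})^2\le V$ for every agent $i$. For each set $\mathcal B$ there is an attack, with law $Q_{\mathcal B}$, such that*
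$$\mathbb E_{\mathcal B}\,Q_{\mathcal B}(E)\ge\mathbb P_\nu(E)-Me^{-p^2/(2V)}$$
*when $\mathcal B$ contains each agent independently with probability $p$.*

*Proof.* Realize $\mathbb P_\nu$ using independent Brownian motions $W_i$, with the noise of agent $i$ in round $t$ equal to $W_i(t)-W_i(t-1)$. Put $\xi_i(s)=\mu_{a_{i,\lceil s\rceil}}-\nu_{a_{i,\lceil s\rceil}}$ and
$$X_i(s)=\int_0^s\xi_i\,dW_i,\qquad L_i(s)=\exp\big(X_i(s)-\tfrac12\langle X_i\rangle_s\big).$$
Let $\tau_i$ be the first time that $L_i$ equals $1/(1-p)$. By continuity,
$$Z_i(s)=\frac{1-(1-p)L_i(s\wedge\tau_i)}p$$
is a nonnegative martingale with $Z_i(0)=1$.

In round $t$, adversary $i$ draws the next unit-time piece of $W_i$ with density $Z_i(t)/Z_i(t-1)$ relative to Wiener measure, and uses the resulting reward. This requires only its own past and its current action. A good agent's reward has the law obtained from the density $L_i(t)/L_i(t-1)$. Multiplying over rounds and agents,
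$$\frac{dQ_{\mathcal B}}{d\mathbb P_\nu}=\prod_{i\notin\mathcal B}L_i(T)\prod_{i\in\mathcal B}Z_i(T).$$
The average of this density over $\mathcal B$ is $\prod_i\big((1-p)L_i(T)+pZ_i(T)\big)$. It equals $1$ when all $\tau_i>T$.

On $E\cap\{\tau_i\le T\}$, the martingale $X_i$ reaches $-\log(1-p)\ge p$ while $\langle X_i\rangle\le V$. By the exponential martingale inequality, this has $\mathbb P_\nu$-probability at most $e^{-p^2/(2V)}$. A union bound over $i$ finishes the proof. ∎

**Step 1. The action set.** Let $L=\log(20Md)$ and $\gamma=\sqrt{8L/d}$. The arms are $e_1$, together with $k$ unit vectors orthogonal to $e_1$, which we call *candidates*. Any remaining arms are distinct vectors $-se_1$ with $s\in(0,1]$.

If $d\le8L$, the candidates are $e_2,\dots,e_d$. If $d>8L$, set $k=\min\{K-1,Md\}$ and add to $e_2,\dots,e_d$ a further $k-d+1$ vectors with entries $\pm1/\sqrt{d-1}$ in coordinates $2,\dots,d$. For random signs, two such vectors have inner product above $\gamma$ in absolute value with probability at most $2e^{-2L}$. Since $k<e^L$ and $1/\sqrt{d-1}\le\gamma$, the signs can be chosen so that $|\langle v,v'\rangle|\le\gamma<1$ for every pair of candidates.

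For $\Delta\le1/3$ and a candidate $v$, put $\theta_0=\Delta e_1$ and $\theta_v=\Delta e_1+2\Delta v$. Both have norm at most one. Under $\theta_0$, every arm other than $e_1$ has gap at least $\Delta$. Under $\theta_v$, the arm $e_1$ has gap $\Delta$.

Let $N_i$ count the rounds in which agent $i$ does not play $e_1$, and let $N=\sum_iN_i$. Write $\mathbb P_0$ and $\mathbb P_v$ for the laws under $\theta_0$ and $\theta_v$ without adversaries.

**Step 2. Proof of (a).** Take $\Delta=\frac13\sqrt{d/(MT)}$. Since $\sum_j\langle a,e_j\rangle^2\le1$ for every arm, some $v\in\{e_2,\dots,e_d\}$ satisfies
$$\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le2\Delta^2MT/(d-1)\le1/2 .$$
The Bretagnolle–Huber inequality for the event $\{N\ge MT/2\}$ gives $2\mathcal R(0)\ge\frac14e^{-1/2}\Delta T$.

**Step 3. The attack.** Let $\alpha>0$ and $\Delta\le1/3$. Suppose that a candidate $v$, a function $\nu$ and a number $\rho>0$ satisfy:

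1. $\mathrm{KL}(\mathbb P_0,\mathbb P_\nu)\le1/50$;
2. $\nu_{e_1}=\Delta$, and $|\langle\theta_v,a\rangle-\nu_a|\le2\Delta\rho$ for all $a$;
3. $\Delta T\le\phi_\kappa(\alpha)/2$, where $\kappa=1/(800L\rho^2)$.

We claim that $\mathcal R(\alpha)\ge c\Delta T$. By (a) and monotonicity, $\mathcal R(\alpha)\ge cU$, so we may assume $\Delta T\ge40U$. Let
$$E=\{N\le MT/4\}\cap\{N_i\le H/\Delta\text{ for all }i\}.$$
We have $\mathbb E_0N\le MU/\Delta$. Markov's inequality and the definition of $H$ give $\mathbb P_0(E)\ge0.8$. By Pinsker's inequality, $\mathbb P_\nu(E)\ge0.7$.

Condition 3 implies that $\Delta^2T\le\kappa\alpha^2$ or $\Delta H\le\kappa\alpha^2$. Hence, on $E$, every agent satisfies
$$\sum_t\big(\langle\theta_v,a_{i,t}\rangle-\nu_{a_{i,t}}\big)^2\le4\Delta^2\rho^2\min\{T,H/\Delta\}\le\frac{\alpha^2}{200L}.$$
Apply Lemma 6 with true parameter $\theta_v$ and $p=\alpha/10$. It gives $\mathbb E_{\mathcal B}Q_{\mathcal B}(E)\ge0.7-Me^{-L}\ge0.6$. By Markov's inequality, $\mathbb P(|\mathcal B|>\alpha M)\le0.1$. So some fixed $\mathcal B$ with $|\mathcal B|\le\alpha M$ has $Q_{\mathcal B}(E)\ge1/2$.

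On $E$, the good agents play $e_1$ at least $|\mathcal G|T-MT/4\ge|\mathcal G|T/2$ times. Therefore $\mathcal R(\alpha)\ge\Delta T/4$, proving the claim.

**Step 4. Proof of (b).** The case $\alpha=0$ follows from (a). For $\alpha>0$, we apply Step 3 twice. Condition 3 will follow from $\phi_{sk}\ge s\phi_k$ for $s\le1$. The requirement $\Delta\le1/3$ will follow from $\phi_1\le\phi_d\le T$.

First, let $\nu$ be the means of $\theta_0$, let $v$ be any candidate, and take $\rho=1$ and $\Delta T=\phi_1/(1600L)$. This gives $\mathcal R(\alpha)\ge c\phi_1/L$. If $d\le8L$, then $\phi_d\le8L\phi_1$, and (b) follows.

If $d>8L$, take $\rho=\gamma$ and
$$\Delta T=\min\Big\{\frac{\phi_d}{12800L^2},\ \frac{kT}{100MU}\Big\}.$$
Under $\mathbb P_0$, some candidate $v$ is pulled at most $MU/(k\Delta)$ times in expectation. Let $\nu$ agree with the means of $\theta_0$, except that $\nu_v=2\Delta$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_\nu)\le2\Delta MU/k\le1/50$, and Condition 2 holds by near-orthogonality. Thus
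$$\mathcal R(\alpha)\ge cL^{-2}\min\{\phi_d,\ kT/(MU)\}.$$
Either $k=K-1\ge K/2$, or $k=Md$ and $\phi_d\le\sqrt{dT}+dT/U\le U+2kT/(MU)$. In both cases, this bound together with $\mathcal R(\alpha)\ge cU$ and $\mathcal R(\alpha)\ge c\phi_1/L$ proves (b). ∎

**Proof of Corollary 2.** By AM–GM, $\Psi_{U,H}\ge\Psi^*$ for all admissible budgets. Theorem 2 and Corollary 1(b) give the first claim.

For the second, Theorems 1 and 2 reduce the problem to evaluating $\inf_U\sup_\alpha\Psi_{U,\infty}/\Psi^*$. Measure regret in units of $\sqrt{dT/M}$. Let $x\ge1$ be the value of $U$ in these units, and put $s=\alpha\sqrt M$ and $r=\sqrt{K/d}$. Up to constants, the ratio is
$$\frac{x+s/\sqrt d+\min\{s,r^2/x\}}{1+s/\sqrt d+\min\{s,r\}} .$$
Its supremum over $s<\sqrt M/2$ has order $x+\min\{r/x,\sqrt M/r,\sqrt d\}$. For the upper bound, treat $s\le r$ and $s>r$ separately. For the lower bound, take $s=0$ and $s=\min\{\sqrt M/4,r^2/x\}$. Minimizing over $x\ge1$ gives order $1+\min\{\sqrt r,\sqrt M/r,\sqrt d\}$. ∎

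## C Algorithm and Analysis for the Instance-Specific Setting: Proof of Theorem 3

Write $\mathrm{Alt}=\mathrm{Alt}(a_*)$, and call $\sum_aw_a\Delta_a$ the *cost* of $w$. Asymptotic notation in this appendix may depend on $\theta$, $\mathcal A$ and $M$, but not on the attack.

### C.1 The Lower Bound

Fix $\lambda_0\in\mathrm{Alt}$ and $s>1$. For $\lambda\in\mathrm{Alt}$, put $\lambda^s=\mu+s(\lambda-\mu)$. The arm $a_*$ is strictly suboptimal under $\lambda^s$.

Let the true parameter be $\theta$, and let a set $\mathcal B$ of $b$ adversaries run the policy on rewards simulated from $\lambda_0^s$. For a good agent $i$, let $w^{i,T}_a$ be its expected number of pulls of $a$, divided by $\log T$. Let $w^T$ be the average of these vectors over $\mathcal G$.

Take $\lambda\in\mathrm{Alt}$ and $S\subseteq\mathcal G$ with $|S|=g$. Consider a second world with parameter $\lambda^s$ and good set $S$. Its $f$ adversaries simulate the reward laws that they had in the first world. The divergence from the first world to the second is $\log T\sum_{i\in S}\|\mu-\lambda^s\|^2_{w^{i,T}}$.

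Fix $i\in S$, and consider the event that $i$ plays $a_*$ at most $T/2$ times. By consistency, this event has probability at most $T^{-1+o(1)}$ in the first world, and so does its complement in the second. By the Bretagnolle–Huber inequality, the divergence is at least $(1-o(1))\log T$. Averaging over $S$ gives
$$\liminf_T\ s^2\|\mu-\lambda\|^2_{w^T}\ge1/g.\tag{6}$$
For $\lambda=\lambda_0$, take instead $|S|=g-b\ge1$, and let the good set of the second world be $S\cup\mathcal B$. The agents of $\mathcal B$ have the same reward law in both worlds. The same argument gives
$$\liminf_T\ s^2\|\mu-\lambda_0\|^2_{w^T}\ge1/(g-b).\tag{7}$$

We may assume that $\ell=\liminf_TR_T(\theta,b)/\log T$ is finite. Along a subsequence, $w^T_a\to w_a$ for all $a\ne a_*$, with $\sum_{a\ne a_*}w_a\Delta_a\le\ell$. Define $w^x$ by $w^x_a=s^3w_a+s-1$ for $a\ne a_*$, and $w^x_{a_*}=x\ge1$.

The sets $\{\lambda\in\mathrm{Alt}:\|\mu-\lambda\|_{w^x}^2\le1/g\}$ are compact and decrease with $x$. A point in all of them would have $\lambda_{a_*}=\mu_{a_*}$. For such a point, (6) gives $\|\mu-\lambda\|_{w^x}^2\ge s/g$, a contradiction. So the sets are empty for large $x$, and the first constraint in (2) holds.

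The second constraint also holds for large $x$. This is immediate if $(\lambda_0)_{a_*}\ne\mu_{a_*}$, and follows from (7) otherwise. The infimum subject to (2) is therefore at most $s^3\ell+(s-1)\sum_a\Delta_a$. Let $s\downarrow1$ and take the supremum over $\lambda_0$. ∎

### C.2 The Algorithm

Set
$$\tau=\log T,\quad\epsilon=\tau^{-1/8},\quad u=\lceil\tau^{1/2}\rceil,\quad P=\lceil\tau^{1/4}\rceil,\quad D=MK(P+f+1),$$
$$\beta=\tau+\sqrt{D\tau}+D/2,\qquad\beta'=(1+\epsilon^{1/4})\beta,\qquad r=\sqrt{2\log(2MKT)}/\tau .$$
Both $\beta$ and $\beta'$ are $(1+o(1))\tau$. A *report* is the vector $\bar y$ of average rewards from a fresh batch with $N_a$ prescribed pulls of each arm $a$. Its *evidence* against $\lambda$ is $\frac12\sum_aN_a(\bar y_a-\lambda_a)^2$.

> **Algorithm 2: `Audited-ACE`**
>
> 1. **Pilot.** Every agent reports on $u$ pulls of each arm. Let $\hat\mu$ be the coordinatewise median, $\hat a$ a maximizer, and $\hat\Delta_a=\hat\mu_{\hat a}-\hat\mu_a$. Set $F=\emptyset$. In Step 2, agents with no assigned pull play $\hat a$.
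> 2. **Blocks.** Repeat $P+f$ times.
>    - Let $n_F(\lambda)=|\{j\in F:\|z_j-\lambda\|_\infty\le\epsilon\}|$. Minimize $\sum_aw_a\hat\Delta_a$ over $w\ge0$, subject to $\sum_aw_a\le1/\epsilon$ and $(g-n_F(\lambda))\|\hat\mu-\lambda\|_w^2\ge1$ for all $\lambda\in\mathrm{Alt}(\hat a)$. If this is infeasible, go to Step 4.
>    - Each agent outside $F$ reports on $\lceil w_a\beta'/P\rceil+u$ pulls of each arm $a$.
>    - Each agent $j$ whose report has $\|\bar y-\hat\mu\|_\infty>2\epsilon$ joins $F$ and is audited: it gives a report $z_j$ on $\lceil\tau^2\rceil$ pulls of each arm.
> 3. **Test.** Let $Z_S(\lambda)$ be the total evidence against $\lambda$ in the Step 2 reports of the agents in $S$, audits included. If $Z_S(\lambda)\ge\beta$ for all $|S|=g$ and all $\lambda\in\mathrm{Alt}(\hat a)$, set $\mathcal A'=\{\hat a\}$ and go to Step 5.
> 4. **Recovery.** Every agent reports on $\lceil\tau^2\rceil$ pulls of each arm. Let $\mathcal A'$ consist of the arms whose median is within $2r$ of the largest.
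> 5. Run `ACE` on $\mathcal A'$, with the original values of $K$, $d$ and $T$, until the horizon ends.
>
> If Steps 1–4 have not finished after $\lceil\tau^3\rceil$ rounds, set $\mathcal A'=\mathcal A$ and go to Step 5.

### C.3 The Upper Bound

**Step 1. Worst-case bounds and consistency.** Fix a set $S$ of $g$ good agents. The variable $2Z_S(\mu)$ is a sum of at most $D$ squares of variables, each standard normal given the preceding ones. It is therefore dominated by $\chi^2_D$. The bound $\mathbb P(\chi_D^2\ge D+2\sqrt{D\tau}+2\tau)\le e^{-\tau}$ of [18] gives $\mathbb P(Z_S(\mu)\ge\beta)\le1/T$. If $\hat a$ is suboptimal, then $\mu\in\mathrm{Alt}(\hat a)$. So the test accepts a suboptimal arm with probability at most $1/T$.

In the recovery step, all good reports are accurate to $r$ except with probability $1/T$. The medians are then accurate to $r$ as well, since good agents are a majority. In that case $\mathcal A'$ contains the optimal arms and no arm with gap above $4r$.

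Hence, for every $T$, the set $\mathcal A'$ contains an optimal arm with probability at least $1-2/T$. If $\|\theta\|\le1$, Steps 1–4 of the algorithm cost at most $2\lceil\tau^3\rceil\le C\Lambda^3U$. Appendix A uses $K$ and $d$ only as upper bounds, so the bounds of Theorem 1 carry over.

Steps 1–4 take $O(\tau^2)$ rounds, so the time limit is never reached when $T$ is large. Since $r\to0$, the set $\mathcal A'$ then contains only optimal arms, except with probability $2/T$. Thus Step 5 contributes $O(1)$ expected regret for every $\theta$, including those with ties. The total is $O(\tau^2)$, which proves consistency.

**Step 2. A clean event.** Let $a_*$ be unique and $|\mathcal B|\le b$. Let $\mathcal E$ be the event that all good reports in the pilot and the blocks are within $\epsilon$ of $\mu$ in the sup norm. Since $u\epsilon^2\ge\tau^{1/4}$, we have $\mathbb P(\mathcal E^c)=o(\tau^{-2})$. So $\mathcal E^c$ contributes $o(1)$ to the expected regret of Steps 1–4.

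On $\mathcal E$ and for large $T$, we have $\|\hat\mu-\mu\|_\infty\le\epsilon$, $\hat a=a_*$ and $F\subseteq\mathcal B$. We work on $\mathcal E$ from now on.

**Step 3. Each block is cheap.** Fix $c'>c_b(\theta)$. For each $\lambda_0\in\mathrm{Alt}$, some $w$ with positive entries and cost below $c'$ satisfies (2), with its second inequality strict. The same $w$ works in a neighborhood of $\lambda_0$, and for all alternatives of sufficiently large norm. By compactness, we may choose allocations $w(\lambda_0)$ from a finite family, each satisfying (2) with cost below $c'$. In particular, the norms $\|\cdot\|_{w(\lambda_0)}$ are uniformly Lipschitz with respect to $\|\cdot\|_\infty$.

Consider any block. For each $j\in F$, choose a point of $\mathrm{Alt}$ within $\epsilon$ of $z_j$, if there is one. Pad these points arbitrarily to a list $\lambda_1,\dots,\lambda_b$ in $\mathrm{Alt}$, and set $\bar w=\frac1b\sum_jw(\lambda_j)$.

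Let $\lambda\in\mathrm{Alt}$ and $n=n_F(\lambda)\le b$. At least $n$ points of the list are within $2\epsilon$ of $\lambda$. Therefore, uniformly in $\lambda$,
$$\|\mu-\lambda\|_{\bar w}^2\ge(1-o(1))\Big(\frac nb\cdot\frac1{g-b}+\Big(1-\frac nb\Big)\frac1g\Big)\ge\frac{1-o(1)}{g-n},$$
where the last step uses the convexity of $x\mapsto1/(g-x)$. If $b=0$, any $\bar w=w(\lambda_0)$ satisfies the final bound.

Replacing $\mu$ by $\hat\mu$ loses another factor $1-o(1)$. So a multiple $(1+o(1))\bar w$ is feasible for the block's program. Since $\hat\Delta_{a_*}=0$ and $\hat\Delta_a=(1+o(1))\Delta_a$ for $a\ne a_*$, the chosen allocation has cost at most $c'+o(1)$. The pilot and the blocks therefore cost each good agent at most
$$(P+f)\big((c'+o(1))\beta'/P+O(u)\big)=(c'+o(1))\tau .$$

**Step 4. The test succeeds.** Fix $|S|=g$ and $\lambda\in\mathrm{Alt}$. If some audited $j\in S$ has $\|z_j-\lambda\|_\infty>\epsilon$, its audit alone gives evidence at least $\tau^2\epsilon^2/2\ge\beta$.

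Otherwise, $|S\setminus F|\ge g-n_F(\lambda)$ in every block. Since $|F|\le f$, at least $P$ blocks add nobody to $F$. In such a block, each report $\bar y$ satisfies
$$\|\bar y-\lambda\|_w\ge\|\hat\mu-\lambda\|_w-2\sqrt\epsilon\ge(1-2\sqrt{M\epsilon})\,\|\hat\mu-\lambda\|_w ,$$
because $\sum_aw_a\le1/\epsilon$ and $\|\hat\mu-\lambda\|_w^2\ge1/M$. By the constraint on $w$, the agents of $S\setminus F$ together contribute evidence at least
$$(\beta'/P)(1-2\sqrt{M\epsilon})^2\ge\beta/P$$
for large $T$. Summing over these blocks gives $Z_S(\lambda)\ge\beta$.

Thus on $\mathcal E$, the algorithm skips recovery and commits to $a_*$. We conclude that $\limsup_TR_T(\theta,b)/\log T\le c'$. Letting $c'\downarrow c_b(\theta)$ and using part (a) proves Theorem 3. ∎

**Derivation of Eq. (3).** Let $\mathcal A$ be the standard basis. The weight $w_{a_*}$ has no cost, so we may let it tend to infinity. The first constraint in (2) then becomes $w_a\ge2/(g\Delta_a^2)$ for all $a\ne a_*$.

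The second constraint is free unless $(\lambda_0)_{a_*}=\mu_{a_*}$. In that case, $\lambda_0$ raises some arm $a$ by at least $\Delta_a$, and it suffices to increase $w_a$ to $2/((g-b)\Delta_a^2)$. This increase is necessary if $\lambda_0$ raises only that arm, by exactly $\Delta_a$. The extra cost is largest when $\Delta_a=\Delta_{\min}$, which gives (3). ∎
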